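# THE MAPS WHOSE VARIATIONAL INEQUALITIES ARE UPPER LIPSCHITZIAN OVER EVERY POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a $C^1$ map $f$ on an open convex subset of $\mathbb R^n$ *stable* if, for every polytope $C$ in its domain, the solution set of $p\in f(x)+\partial\psi_C(x)$ is locally upper Lipschitzian in $p$. Affine maps are stable, by a theorem of Robinson. We characterize stability by a condition on $f'$ along lines. A stable map on all of $\mathbb R^n$ is shown to be affine, or up to sign a monotone map of composite type, or essentially two-dimensional. Near a point where the symmetric part of $f'$ is indefinite, and where both $f'$ and its symmetric part have rank at least three, a stable map belongs to one of three explicit algebraic families.

## 1. Introduction

This paper concerns the dependence on $p\in\mathbb R^n$ of the solutions of the variational inequality

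$$p\in f(x)+\partial\psi_C(x). \tag{1.1}$$

Here $f$ is a continuously differentiable map from a nonempty open convex set $N\subset\mathbb R^n$ into $\mathbb R^n$, the set $C\subset N$ is a polytope (a nonempty bounded polyhedral convex set), and $\partial\psi_C(x)$ is the normal cone to $C$ at $x$. We denote the solution set by $\Sigma_C(p)$. A multifunction $\Sigma$ is *locally upper Lipschitzian* (locally U.L.) at $p_0$ if, for some $\lambda$ and all $p$ near $p_0$,

$$\Sigma(p)\subset\Sigma(p_0)+\lambda\|p-p_0\|B,$$

where $B$ is the Euclidean unit ball.

Robinson [11, §3], [12] proved that a polyhedral multifunction, one whose graph is a finite union of polyhedral convex sets, is locally U.L. at every point. Hence $\Sigma_C$ has this property whenever $f$ is affine, whatever $C$ and $p_0$ may be. His results for nonlinear $f$ [11, Theorems 1, 2] require that the linearizations at the various solutions be monotone and have the same solution set. Some hypothesis is needed, as $f(x)=x^3$ on $[-1,1]$ shows. We ask here: *which nonlinear maps share with the affine ones the property that no hypothesis on $C$ or $p_0$ is needed?*

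The upper Lipschitz property is equivalent to the local error bound used in proving linear convergence of algorithms [2, Ch. 6], [7], and sufficient conditions for it have been much studied. It holds for strongly monotone maps (Pang [10]) and for maps $a+E^TG(Ex)$ with $G$ strongly monotone (Luo and Tseng [8], Tseng [13]). For later extensions see Zhou and So [15] and Li and Pong [6]. There are also tests at a single solution of a single problem, such as that of [5] for equations, and Walkup and Wets [14] characterized polyhedra among convex sets by a Lipschitz property. We know of no corresponding characterization of the maps $f$.

We shall show that for maps defined on all of $\mathbb R^n$ the two known sources of the property, affinity and composite monotonicity, are the only ones, apart from a change of sign and maps that are essentially planar. On smaller domains there are other nonmonotone examples. We determine all of them near any point where the symmetric part of $f'$ is indefinite and where both $f'$ and its symmetric part have rank at least three.

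Section 2 states the main results and proves the basic criterion (Theorem 1). Section 3 proves the classification on $\mathbb R^n$ (Theorem 2), and Section 4 the local classification (Theorem 3). Section 5 applies these results to the setting of [11], with general perturbations or with a general polyhedral maximal monotone operator in place of $\partial\psi_C$.

## 2. Main results

**DEFINITION 1:** The map $f$ is *stable* if $\Sigma_C$ is locally U.L. at $p_0$ for every polytope $C\subset N$ and every $p_0\in\mathbb R^n$. The modulus may depend on $C$ and $p_0$.

Write $A_x:=f'(x)$, let $S_x$ and $W_x$ be its symmetric and skew parts, and put $s_x(h):=\langle A_xh,h\rangle$. A vector $h$ is *null* at $x$ if $s_x(h)=0$. A null vector is *regular* if $S_xh\ne0$. When $S_x$ is indefinite, the regular null vectors are dense among the null vectors.

**THEOREM 1:** *For a $C^1$ map $f:N\to\mathbb R^n$ the following are equivalent:*

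*a) $f$ is stable.*

*b) $\Sigma_C$ is locally U.L. at every point, for each polytope $C\subset N$ of dimension at most two.*

*c) Whenever $x,\,x+h\in N$ and $\langle f'(x)h,h\rangle=0$, there is $\mu>0$ with*

$$f'(x+h)h=\mu f'(x)h. \tag{2.1}$$

*If these hold and $x_0\in\Sigma_C(p_0)$, then $\Sigma_C(p_0)$ coincides near $x_0$ with the solution set of the problem linearized at $x_0$.*

Thus stability forces a local form of hypothesis (ii) in [11, Theorem 1].

**DEFINITION 2:** A map $f:\mathbb R^n\to\mathbb R^n$ is *composite* if

$$f(x)=a+Wx+E^TG(Ex),$$

where $W$ is skew, $E$ is $m\times n$ with orthonormal rows ($0\le m\le n$), and $G:\mathbb R^m\to\mathbb R^m$ is $C^1$ with $\langle G'(z)k,k\rangle>0$ for all $z$ and all $k\neq0$.

**THEOREM 2:** *A $C^1$ map $f:\mathbb R^n\to\mathbb R^n$ is stable if and only if one of the following holds:*

*i) $f$ is affine.*

*ii) $f$ or $-f$ is composite.*

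*iii) $f(x)=a+E^TG(Ex)$, where $E$ is $2\times n$ with orthonormal rows and $G:\mathbb R^2\to\mathbb R^2$ is stable.*

Case (iii) cannot be omitted. If $u$ and $v$ are any $C^1$ functions on $\mathbb R$ with positive derivatives, the null directions of

$$G(x_1,x_2)=(u(x_2),\,v(x_1)) \tag{2.2}$$

are the coordinate directions, and (2.1) holds. For gradients there is no such exception.

**COROLLARY:** *Let $\varphi\in C^2(\mathbb R^n)$. Then $\nabla\varphi$ is stable if and only if $\varphi$ is a polynomial of degree at most two, or one of $\pm\varphi$ has the form $\langle a,x\rangle+g(Ex)$ with $\nabla^2g$ everywhere positive definite.*

The next theorem applies on any domain.

**THEOREM 3:** *Let $f:N\to\mathbb R^n$ be $C^1$ and stable, let $x_0\in N$, and put $A:=f'(x_0)$. Suppose that $S_{x_0}$ is indefinite and that $A$ and $S_{x_0}$ both have rank at least three. Then there is $c\in\mathbb R^n$ such that $F(x):=f(x_0+x)-f(x_0)$ has one of the following forms near $0$:*

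*I)* $\displaystyle F(x)=\frac{Ax}{1-\langle c,x\rangle}$.

*II)* $\displaystyle F(x)=Ax+\frac{\langle Ax,x\rangle}{1-\langle c,x\rangle}\,c$.

*III) $A$ is symmetric and $F=\nabla\varphi$, where $\varphi(0)=0$ and, for some $\gamma\in\mathbb R$,*

$$\varphi=\tfrac12\langle Ax,x\rangle+\langle c,x\rangle\varphi+\tfrac12\gamma\varphi^2 .$$

All members of these families are stable, with no assumption on rank or signature.

**PROPOSITION 1:** *For arbitrary $A$ and $c$, the maps (I) and (II) are stable on $\{x\mid\langle c,x\rangle<1\}$. If $\varphi\in C^2(N)$ satisfies $Q(x,\varphi(x))=0$, where $Q(x,t)$ is a polynomial of degree at most two with $\partial Q/\partial t\neq0$ on the graph of $\varphi$, then $\nabla\varphi$ is stable.*

For example, let $q$ be any quadratic polynomial and let $\ell$ be affine. The gradients of $q/\ell$ and $\sqrt q$ are stable on open convex sets where $\ell>0$ and $q>0$ respectively.

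Before proving Theorem 1 we record two consequences of (c). First, if $h$ is null at $x$, it is null at every point of $N$ on the line $x+\mathbb Rh$, which we then call a *null line*. On that line

$$f(x+th)=f(x)+\phi(t)A_xh,\qquad \phi\in C^1,\quad\phi(0)=0,\quad\phi'(0)=1,\quad\phi'>0. \tag{2.3}$$

In particular $f(x+h)-f(x)=\rho A_xh$ with $\rho>0$, and $f$ is constant on the line if $A_xh=0$.

Second, put

$$\beta(x,y):=\langle f(y)-f(x),y-x\rangle=\int_0^1s_{x+t(y-x)}(y-x)\,dt .$$

The integrand vanishes identically or nowhere, so

$$\operatorname{sgn}\beta(x,y)=\operatorname{sgn}s_x(y-x)=\operatorname{sgn}s_y(y-x). \tag{2.4}$$

For a subspace $L$ with orthogonal projector $\pi_L$, we call the map $u\mapsto\pi_Lf(x+u)$, $u\in L$, a *compression* of $f$. Condition (c) passes to compressions and to $-f$.

**PROOF OF THEOREM 1:** Clearly (a) implies (b).

*(b) implies (c).* Let $G$ be the compression of $f$ to $x+L$, where $\dim L$ is one or two. Fix $u_0$ in its domain and put $Z:=\{u\mid G(u)=G(u_0)\}$. Take for $C$ a small segment or square in $x+L$ centered at $x+u_0$. On its relative interior the normal cone is $L^\perp$, so a relative interior point $x+u$ belongs to $\Sigma_C(p)$ exactly when $G(u)=\pi_Lp$. Hence (b) gives $\lambda>0$ with

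$$d[u,Z]\le\lambda\|G(u)-G(u_0)\|\qquad\text{for $u$ near $u_0$}, \tag{2.5}$$

where $d$ denotes distance.

Suppose $G'(u_0)=0$. For $u$ near $u_0$, let $z$ be a point of $Z$ nearest to $u$. Continuity of $G'$ gives $\|G(u)-G(z)\|\le\|u-z\|/(2\lambda)$, so (2.5) forces $u=z$. Thus $G$ is constant near $u_0$. The zero set of $G'$ is therefore open and closed, and *$G'$ vanishes identically or nowhere.* Taking $L=\mathbb Rh$, we see that $s_{x+th}(h)$ vanishes identically or nowhere. Hence (2.4) holds.

Now let $h\ne0$ be null at $x$, let $k\neq 0$ be orthogonal to $h$, and put $g(t):=\langle f(x+th),k\rangle$. We claim that $g'$ vanishes identically or nowhere. If not, after moving $x$ along the line and possibly reversing $h$, we have $g'(0)=0$ and $g'\ne0$ on some interval $(0,\varepsilon)$. Take $L=\operatorname{span}\{h,k\}$ and $u_0=0$. Then $G'(0)h=0$, while $G'(0)\neq0$ because $G'$ is not identically zero.

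A nonzero skew operator on a plane is invertible, so $G'(0)$ is not skew. The zeros of $s_x$ in $L$ therefore form at most two lines. If $z\in Z$ then $\beta(x,x+z)=0$, so by (2.4) these lines contain $Z$. Moreover $th\notin Z$ for $0<t<\varepsilon$. Hence $d[th,Z]$ is at least a positive multiple of $t$ for small $t>0$. Since $G(th)-G(0)=o(t)$, this contradicts (2.5) and proves the claim.

The vectors $A_{x+th}h$ lie in $h^\perp$, and by the claim they all have the same orthogonal complement. They are thus all zero, or all nonzero multiples of one another. The multiples are positive by continuity, which proves (c).

*(c) implies (a).* Fix $C$, $p_0$ and $x_0\in\Sigma_C(p_0)$, and put $A:=A_{x_0}$ and $y_0:=p_0-f(x_0)$. The graph of $\partial\psi_C$ is the union of the finitely many products of a face of $C$ with the normal cone along that face [11, proof of Lemma 4]. Near $(x_0,y_0)$ it therefore coincides with a finite union of sets $(x_0,y_0)+K\times K'$, where $K$ and $K'$ are mutually orthogonal polyhedral convex cones. For each such pair let

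$$D:=\{h\in K\mid -Ah\in K'\}.$$

Every $h\in D$ is null at $x_0$. By (2.3), $x_0+h\in\Sigma_C(p_0)$ for all small $h\in D$. Hoffman's theorem [4] gives $\kappa>0$, which we take common to all the pairs, such that

$$d[u,D]\le\kappa\,d[-Au,K']\qquad(u\in K). \tag{2.6}$$

Let $x=x_0+h\in\Sigma_C(p)$, with $(x,p)$ near $(x_0,p_0)$. For one of the pairs we have $h\in K$ and

$$y:=p-p_0-f(x)+f(x_0)\in K'.$$

Write $h=h_0+w$, where $h_0$ is the projection of $h$ on $D$. By (2.3) and the continuity of $f'$,

$$f(x)-f(x_0)=\rho Ah_0+Aw+e,\qquad\rho>0,\quad\|e\|\le\|w\|/(2\kappa).$$

Put $\sigma:=\max\{\rho,1\}$ and $u:=\sigma h_0+w=h+(\sigma-1)h_0\in K$. The vector $w$ is normal to the cone $D$ at $h_0$, hence also at $\sigma h_0$, so $d[u,D]=\|w\|$. Also

$$-Au=\big[y-(\sigma-\rho)Ah_0\big]+e-(p-p_0),$$

and the bracket lies in $K'$. Now (2.6) gives $\|w\|\le\frac12\|w\|+\kappa\|p-p_0\|$, whence

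$$d[x,\Sigma_C(p_0)]\le\|w\|\le2\kappa\|p-p_0\|. \tag{2.7}$$

If $\Sigma_C$ were not locally U.L. at $p_0$, there would be $p_j\to p_0$ and $x_j\in\Sigma_C(p_j)$ with $d[x_j,\Sigma_C(p_0)]>j\|p_j-p_0\|$. A subsequence of the $x_j$ converges to some $x_0\in\Sigma_C(p_0)$, contradicting (2.7). This proves (a).

Finally, for $p=p_0$ we have $w=0$. So near $x_0$ the set $\Sigma_C(p_0)$ is the union of the sets $x_0+D$, and the same is true of the solution set of the linearized problem. This completes the proof.

## 3. Stable maps on the whole space

In this section $N=\mathbb R^n$ and $f$ is stable. We need three lemmas, the first of which settles the monotone case.

**LEMMA 1:** *If every $S_x$ is positive semidefinite, then $f$ is composite, with $W=W_0$.*

**PROOF:** Let $d\in\ker S_x$ and put $m:=A_xd=-A_x^Td$. By (2.3) and monotonicity, for all $y$ and $t$,

$$0\le\beta(x+td,y)=\beta(x,y)-t\langle f(y)-f(x),d\rangle-\phi(t)\langle m,y-x\rangle .$$

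The right side vanishes at $y=x$, so its gradient in $y$ vanishes there. This gives $\phi(t)m=tm$. The right side is then affine in $t$ and nonnegative, so

$$\langle f(y)-f(x),d\rangle+\langle m,y-x\rangle=0 .$$

Differentiating, we get $A_y^Td=-m$ for all $y$. Hence $s_y(d)=0$, $S_yd=0$ and $A_yd=m$.

It follows that $D:=\ker S_y$ is independent of $y$, and that $A_y-W_0$ and its transpose vanish on $D$. Let the rows of $E$ be an orthonormal basis of $D^\perp$. Then $f(x)-f(0)-W_0x=E^TG(Ex)$ for a $C^1$ map $G$. The symmetric part of $G'(Ex)$ is the positive definite matrix $ES_xE^T$. This proves the lemma.

The second lemma shows that $f$ can seldom be nonlinear along a complete null line.

**LEMMA 2:** *Let $h$ be a regular null vector at $x$, and suppose that $f$ is not affine on $x+\mathbb Rh$. Then $m:=A_xh$ is nonzero and $A_x(m^\perp)\subset\mathbb Rm$.*

**PROOF:** By (2.3), $m\ne0$ and $\phi$ is not affine. Write $\phi[r,t]:=(\phi(r)-\phi(t))/(r-t)$, with $\phi[t,t]:=\phi'(t)$. We shall use the following fact.

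$(*)$ If $\Phi:\mathbb R\to\mathbb R$ is continuous, $t_1\ne t_2$, and $\Phi[\cdot,t_1]$ and $\Phi[\cdot,t_2]$ are linearly dependent on $\mathbb R\setminus\{t_1,t_2\}$, then $\Phi$ is affine.

Indeed, clearing denominators gives $\ell_1\Phi=\ell_2$ with $\ell_1,\ell_2$ affine and $\ell_1\not\equiv0$. Either $\ell_1$ is constant, or its zero is a zero of $\ell_2$ and $\Phi$ is constant.

Abbreviate $A_{x+th}$ to $A_t$, and put

$$\nu_t:=(A_t+A_t^T)h=\phi'(t)m+A_t^Th .$$

This vector is nonzero for small $t$. Fix such a $t$, any $r\ne t$, and any $k\perp\nu_t$. There is a smooth curve $u(\tau)$ of vectors null at $x+th$, with $u(0)=(r-t)h$ and $u'(0)=k$. By (2.3),

$$f(x+th+u(\tau))-f(x+th)=\rho(\tau)A_tu(\tau).$$

Since $A_tu(0)\neq0$, the function $\rho$ is $C^1$ near $0$, and $\rho(0)=\phi[r,t]/\phi'(t)$. Differentiation at $\tau=0$ gives

$$A_rk-\frac{\phi[r,t]}{\phi'(t)}A_tk\in\mathbb Rm\qquad(k\perp\nu_t). \tag{3.1}$$

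Take the inner product with $h$. As $\langle m,h\rangle=0$ and $\langle A_tk,h\rangle=-\phi'(t)\langle m,k\rangle$, we obtain

$$A_r^Th+\phi[r,t]\,m\in\mathbb R\nu_t . \tag{3.2}$$

Both relations hold trivially for $r=t$ as well.

Suppose that $\nu_0$ and $m$ are independent, and put $\Phi(r):=\phi[r,0]>0$. By (3.2) with $t=0$,

$$A_r^Th=\gamma(r)\nu_0-\Phi(r)m,$$

where $\gamma$ is continuous and $\gamma(0)=1$. Substituting this in (3.2) we find, for small $t$ and all $r\ne t$,

$$t\,\Phi[r,t]=\phi[r,t]-\Phi(r)=\frac{\phi'(t)-\Phi(t)}{\gamma(t)}\,\gamma(r).$$

By $(*)$, $\Phi$ is affine. Being positive on $\mathbb R$, it is constant. Then $\phi$ is linear, a contradiction.

Hence $\nu_0\in\mathbb Rm$. By (3.2), $A_r^Th\in\mathbb Rm$ for all $r$, so $\nu_t^\perp=m^\perp$ for small $t$. If the conclusion of the lemma fails, there are $k,l\in m^\perp$ such that $\delta(r):=\langle A_rk,l\rangle$ has $\delta(0)\ne0$. Then (3.1) gives $\phi[r,t]=\delta(r)\phi'(t)/\delta(t)$ for small $t$, and $(*)$ makes $\phi$ affine. This contradiction proves Lemma 2.

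Let $\Omega$ be the open set on which $S_x$ is indefinite. The next proof adapts the classical argument that a doubly ruled surface is a quadric.

**LEMMA 3:** *Let $\Omega\neq\emptyset$. Suppose either that $f$ is affine on every null line meeting $\Omega$, or that $f=\nabla\varphi$. Then $f$ is affine.*

**PROOF:** First let $n=2$, and assume $0\in\Omega$. Put $\Psi:=f$ in the first case and $\Psi:=\varphi$ in the second. In both cases $\Psi$ is affine on every null line meeting $\Omega$.

Each point of $\Omega$ lies on exactly two null lines. Near $0$, label them $\ell_1(x)$ and $\ell_2(x)$ continuously. Choose a disc $U\subset\Omega$ about $0$ so small that $\ell_1(x)$ and $\ell_2(y)$ cross at a point of $\Omega$ for all $x,y\in U$.

Suppose that two distinct lines $\ell_1(x)$ and $\ell_1(x')$, with $x,x'\in U$, meet at a point $z$. On their union $\Psi$ agrees with an affine map $\Lambda$. For $y\in U$ the line $\ell_2(y)$ misses $z$, since otherwise $z$ would be a point of $\Omega$ on three null lines. So $\ell_2(y)$ meets the union in two points, and $\Psi=\Lambda$ on $\ell_2(y)$. Hence $\Psi$ is affine on $U$ and $f'$ is constant there. But then the lines $\ell_1$ are parallel, a contradiction.

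Thus the lines $\ell_1(x)$, $x\in U$, have a common direction $e_1$, and likewise the lines $\ell_2(x)$ have a common direction $e_2$. Consequently

$$\Psi(\xi e_1+\eta e_2)=c_0+c_1\xi+c_2\eta+c_3\xi\eta \tag{3.3}$$

when $|\xi|$ and $|\eta|$ are less than some $\varepsilon>0$. Along the null lines, (3.3) extends to the two strips $|\xi|<\varepsilon$ and $|\eta|<\varepsilon$. If $\Psi=f$, the nullity of $e_1$ and $e_2$ gives $\langle c_3,e_1\rangle=\langle c_3,e_2\rangle=0$, so $c_3=0$. In both cases, therefore, $f'$ is constant on the strips. Every line parallel to $e_1$ is then null and meets $\Omega$, so (3.3) holds everywhere and $f$ is affine.

For general $n$, fix $x\in\Omega$ and $h$ with $s_x(h)\ne0$. Whenever $s_x(h)s_x(k)<0$, the planar case applies to the compression of $f$ to $x+\operatorname{span}\{h,k\}$. It gives

$$\langle f(x+h)-f(x)-A_xh,\;k\rangle=0 .$$

These $k$ form a nonempty open set, and these $h$ are dense. Hence $f$ is affine, as was to be shown.

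**PROOF OF THEOREM 2:** Maps of types (i) and (iii) plainly satisfy (2.1). For a composite map, $h$ is null exactly when $Eh=0$, and then $f'(x)h=Wh$ for all $x$. So all three types are stable.

Conversely, let $f$ be stable, and suppose first that $\Omega=\emptyset$. If $S_x=0$ for all $x$, Lemma 1 applies. Otherwise we may assume, after a change of sign, that some $S_x$ is nonzero and positive semidefinite. By (2.4), $s_y(y-x)>0$ for a dense set of $y$. At these points the semidefinite matrix $S_y$ must be positive semidefinite. By continuity it is so everywhere, and Lemma 1 gives (ii).

Now suppose that $\Omega\ne\emptyset$ and that $f$ is not affine. By Lemma 3, $f$ fails to be affine on some null line meeting $\Omega$. This failure persists under small changes of the line, so we may take the direction to be regular. A regular null vector can be continued to nearby base points. Hence there is an open ball $U\subset\Omega$ such that each $x\in U$ has a vector $h$ satisfying the hypotheses of Lemma 2. We derive (iii) in three steps.

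*Step 1.* Fix such $x$ and $h$, and put $A:=A_x$ and $m:=Ah$. By Lemma 2, $A=ma^T+bm^T$ for some vectors $a$ and $b$. With $c:=a+b$ we have

$$s_x(k)=\langle m,k\rangle\langle c,k\rangle .$$

The vectors $m$ and $c$ are independent, because $S_x$ is indefinite. So $D_x:=\ker S_x=m^\perp\cap c^\perp$ has codimension two. We claim that $A$ vanishes on $D_x$.

If not, there is $d\in D_x$ with $Ad=m$. Put $e:=d-h$. Then $Ae=0$, and $e\neq 0$ because $h$ is regular. The plane $L:=\operatorname{span}\{h,e\}$ lies in $m^\perp$. By (2.3), $f(x+u)=f(x)+\chi(u)m$ for $u\in L$, where $\chi$ is a $C^1$ function with $\chi=0$ on $\mathbb Re$ and $\chi(th)\neq0$ for $t\ne0$.

Fix $t\neq0$. The derivative of $\chi$ at $th$ annihilates some direction in $L$, and by (2.3) $\chi$ is constant on the line through $th$ in that direction. This line cannot meet $\mathbb Re$, so it is parallel to $e$. Hence $\chi(td)=\chi(th)$, and $f$ is not affine on $x+\mathbb Rd$.

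It follows that $f$ is not affine on $x+\mathbb Rh'$ for some $h'\in c^\perp\setminus m^\perp$ close to $d$. This $h'$ is a regular null vector. By Lemma 2, $m':=Ah'$ is nonzero and $A(m'^\perp)\subset\mathbb Rm'$. Thus $s_x$ vanishes on the hyperplane $m'^\perp$, which contains $h'$ and so must be $c^\perp$. Then $m=Ad\in\mathbb Rc$, a contradiction. The claim follows.

*Step 2.* We show that

$$\langle f(y)-f(x),d\rangle=0\qquad(x\in U,\ d\in D_x,\ y\in\mathbb R^n). \tag{3.4}$$

Let $z=x+td$. By Step 1 and (2.3), $f(z)=f(x)$. The function $\beta(x,\cdot)$ vanishes on the two hyperplanes $x+m^\perp$ and $x+c^\perp$, both of which contain $z$. Its gradient at $z$, which is $tA_z^Td$, is therefore zero. Hence $A_z^Td=0$ for $t\neq0$, and by continuity for all $t$.

Now $\beta(z,y)=\beta(x,y)-t\langle f(y)-f(x),d\rangle$. If (3.4) failed, we could choose $t$ with $\beta(z,y)=0$. By (2.4) and (2.3), $f(y)-f(x)$ would then be a multiple of $A_z(y-z)$, which is orthogonal to $d$. This contradiction proves (3.4).

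*Step 3.* Let $V$ be the span of all differences of values of $f$. By (3.4), $V\subset D_x^\perp$ for each $x\in U$, so $\dim V$ is one or two.

Suppose $\dim V=2$. Then $D_x=V^\perp$ for all $x\in U$. Take $d\in V^\perp$, $x\in U$ and $y\in\mathbb R^n$. The number $\beta(x+td,y)$ is independent of $t$. Since $A_y^Td=0$, (2.4) shows that

$$s_y(y-x-td)=s_y(y-x)-t\langle A_yd,y-x\rangle$$

has constant sign in $t$. Thus $\langle A_yd,y-x\rangle=0$ for all $x\in U$, and so $A_yd=0$. Hence $f(x)=f(0)+E^TG(Ex)$, where the rows of $E$ are an orthonormal basis of $V$.

Suppose $\dim V=1$, and write $f=f(0)+\chi(\cdot)m$. By (2.3), $\chi$ is constant on $y+\nabla\chi(y)^\perp$ for every $y$. As $f$ is not constant, $\nabla\chi$ never vanishes. Two of these hyperplanes cannot cross, since $\nabla\chi$ would vanish on their intersection. So $\chi$ is a function of a single linear form $\langle l,\cdot\rangle$. Again $f(x)=f(0)+E^TG(Ex)$, where now the rows of $E$ span a plane containing $l$ and $m$.

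In either case $G$ differs by a constant from a compression of $f$, so it is stable. This proves Theorem 2.

The Corollary follows from the same argument. If $f=\nabla\varphi$ and $\Omega\neq\emptyset$, Lemma 3 shows that $\varphi$ is quadratic. If $\Omega=\emptyset$, Lemma 1 applies to $f$ or $-f$, with $W=0$ and $G'$ symmetric.

## 4. Local structure

The results of this section rest on the equation

$$f''(x)[h,h]=2\langle\alpha(x),h\rangle A_xh+s_x(h)\,v(x)\qquad(h\in\mathbb R^n), \tag{4.1}$$

in which $\alpha$ and $v$ are vector fields.

**PROOF OF PROPOSITION 1:** Suppose a $C^2$ map satisfies (4.1) with $\alpha$ and $v$ continuous. Then $\sigma(t):=s_{x+th}(h)$ solves $\sigma'=\langle2\alpha+v,h\rangle\sigma$. If $\sigma(0)=0$, it follows that $\sigma\equiv0$, and then $m(t):=A_{x+th}h$ solves $m'=2\langle\alpha,h\rangle m$. This gives (2.1). It is therefore enough to verify (4.1). Put $\ell:=1-\langle c,x\rangle$.

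For (I), differentiating $\ell F=Ax$ twice gives (4.1) with $\alpha=c/\ell$ and $v=0$.

For (II), write $F=Ax+\tau c$, where $\ell\tau=\langle Ax,x\rangle$. Then

$$\ell\,\tau''[h,h]=2\langle Ah,h\rangle+2\langle c,h\rangle\tau'h=2\langle F'h,h\rangle, \tag{4.2}$$

which gives (4.1) with $\alpha=0$ and $v=2c/\ell$.

In the last case $\varphi$ is smooth, by the implicit-function theorem. After translating, subtracting an affine function from $\varphi$, and rescaling $Q$, we have the equation in (III), with $u:=\ell-\gamma\varphi$ nowhere zero. Its derivative is $uF=Ax+\varphi c$. Two more differentiations give (4.1) with $\alpha=v=(c+\gamma F)/u$. This proves Proposition 1.

For Theorem 3 we must derive (4.1) and integrate it. The plan is that of the usual proof of Liouville's theorem on conformal maps. We write $a\wedge b:=ab^T-ba^T$.

An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zero set [1, Theorem 4.5.1]. This applies to an indefinite quadratic form $s$ of rank at least three. With $\Gamma:=\{h\mid s(h)=0\}$, it follows that a product of polynomials vanishes on $\Gamma$ only if one factor does, and that no nonzero linear form vanishes on $\Gamma$.

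**LEMMA 4:** *Let $A$ have rank at least three, and let $s(h)=\langle Ah,h\rangle$ be indefinite of rank at least three. Let $Q:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map with $Q(h)\wedge Ah=0$ on $\Gamma$. If $Q$ is linear, it is a multiple of $A$. If $Q$ is quadratic, then $Q(h)=2\langle\alpha,h\rangle Ah+s(h)v$ for unique vectors $\alpha$ and $v$.*

**PROOF:** Choose $e$ with $s(e)\ne0$. Since $A$ has rank at least three, there are $k_1,k_2$ such that the forms $a_i(h):=\langle Ah,k_i\rangle$ are independent and vanish at $e$. With $Q_i:=\langle Q,k_i\rangle$ we have

$$Q_1a_2-Q_2a_1=sr,$$

where $r$ is constant in the linear case and linear in the quadratic case. On the subspace $a_1=a_2=0$ the form $s$ is not identically zero, so $r$ vanishes there. Thus $r=v_1a_2-v_2a_1$ with constants $v_i$, which are zero in the linear case. Then $(Q_1-sv_1)a_2=(Q_2-sv_2)a_1$, so $Q_1=\theta a_1+sv_1$, with $\theta$ constant or linear respectively.

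At points of $\Gamma$ where $a_1\ne0$ it follows that $Q(h)=\theta(h)Ah$. Hence $a_1(h)\,(Q(h)-\theta(h)Ah)$ vanishes on $\Gamma$, and $s$ divides $Q(h)-\theta(h)Ah$. Comparing degrees gives the two representations. For uniqueness, if $2\langle\alpha,h\rangle Ah+s(h)v\equiv0$, then $\langle\alpha,h\rangle a_1(h)$ vanishes on $\Gamma$. So $\alpha=0$, and then $v=0$. This completes the proof.

The rank and signature hypotheses of Theorem 3 persist on an open ball $U\subset N$ about $x_0$.

**LEMMA 5:** *Under the hypotheses of Theorem 3, $f$ is $C^\infty$ on $U$.*

**PROOF:** Suppose that $f\in C^r(U)$, $r\ge1$, and fix $\bar x\in U$. Consider the equations $Mh\wedge A_{\bar x}h=0$ for a matrix $M$, where $h$ runs over the regular null vectors at $\bar x$. By Lemma 4 and density, their solutions are the multiples of $A_{\bar x}$. Finitely many of the equations, say those for $h_1,\dots,h_q$, have the same solutions.

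The gradient of $\beta(\bar x,\cdot)$ at $\bar x+th_j$ is $2tS_{\bar x}h_j+o(t)$. After shortening $h_j$, we may assume that $\bar x+h_j\in U$ and that the gradient there is nonzero. The implicit-function theorem gives $C^r$ maps $y_j$ near $\bar x$, with $y_j(\bar x)=\bar x+h_j$ and $\beta(x,y_j(x))=0$. By (2.4) and (2.3), $M=A_x$ solves

$$M(y_j(x)-x)\wedge\big(f(y_j(x))-f(x)\big)=0,\qquad j=1,\dots,q .$$

This linear system has $C^r$ coefficients. Its solution space is one-dimensional at $\bar x$. At nearby points the space is at most one-dimensional and contains $A_x\ne0$. By Cramer's rule it is spanned by a $C^r$ matrix $M(x)$. Thus $A_x=\sigma(x)M(x)$, with $\sigma$ continuous.

Choose two rows $\omega_1,\omega_2$ of $M$ that are independent near $\bar x$, and regard them as differential forms. The forms $\sigma\omega_i$ are exact, so

$$d\sigma\wedge\omega_i=-\sigma\,d\omega_i\qquad(i=1,2)$$

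in the sense of distributions. Here $d\sigma$ has order at most one, so it may be multiplied by $C^1$ functions. The linear map $\xi\mapsto(\xi\wedge\omega_1,\xi\wedge\omega_2)$ is injective and has a $C^r$ left inverse. Applying this inverse gives $d\sigma=\sigma\theta$, with $\theta$ of class $C^{r-1}$. Hence $\sigma$ is $C^1$, and by repeated use of the same equation it is $C^r$. So $f$ is $C^{r+1}$ near $\bar x$, and the lemma follows by induction.

**PROOF OF THEOREM 3:** Differentiating (2.3) twice gives $f''(x)[h,h]\wedge A_xh=0$ for $h$ null at $x\in U$. By Lemma 4, (4.1) holds on $U$. The fields $\alpha$ and $v$ are smooth, being the unique solution of a linear system with smooth coefficients.

We suppress the base point, so that $A,S,W,s$ now vary with $x$, and we write $\alpha_h$ for $\langle\alpha,h\rangle$. The polarized form of (4.1) is

$$f''[h,k]=\alpha_hAk+\alpha_kAh+\langle Sh,k\rangle v. \tag{4.3}$$

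For $\xi\in\mathbb R^n$, let $J(\xi)$ be the polynomial $\langle\xi,k\rangle s(h)-\langle\xi,h\rangle\langle Sh,k\rangle$ in $(h,k)$. The linear map $J$ is injective, as one sees by taking $h$ regular null. With $\partial_k$ denoting the derivative in $x$ along $k$, (4.3) gives

$$
\begin{aligned}
\Delta:=\partial_ks(h)-\partial_h\langle Sh,k\rangle
&=\tfrac12\big(\langle f''[h,k],h\rangle-\langle f''[h,h],k\rangle\big)\\
&=\tfrac32\alpha_h\langle Wk,h\rangle+\tfrac12J(\alpha-v).
\end{aligned} \tag{4.4}
$$

The identity $\partial_kf''[h,h]=\partial_hf''[h,k]$ reads

$$
\begin{aligned}
&\big(2\langle\alpha'k,h\rangle-\langle\alpha'h,k\rangle\big)Ah-\langle\alpha'h,h\rangle Ak+\alpha_hf''[h,k]-\alpha_kf''[h,h]\\
&\qquad+\Delta\,v+s(h)v'k-\langle Sh,k\rangle v'h=0 .
\end{aligned}
$$

Put $P:=\alpha'-\alpha\alpha^T$ and $R:=v'-\frac12v(\alpha+v)^T$. Substituting (4.3) and (4.4), we obtain

$$
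\begin{aligned}
&\big(2\langle Pk,h\rangle-\langle Ph,k\rangle\big)Ah-\langle Ph,h\rangle Ak+\tfrac32\alpha_h\langle Wk,h\rangle v\\
&\qquad+s(h)Rk-\langle Sh,k\rangle Rh=0 .
\end{aligned} \tag{4.5}
$$

In the first three steps we work at a fixed point of $U$. The last two terms of (4.5) vanish when $h\in\Gamma$ and $k\perp Sh$.

*Step 1: $\langle Ph,h\rangle=0$ on $\Gamma$.* Suppose not, and take any $h\in\Gamma$ with $\langle Ph,h\rangle\neq0$. By (4.5),

$$A\big((Sh)^\perp\big)\subset\operatorname{span}\{Ah,v\}.$$

Since $A$ has rank at least three, a count of dimensions shows that its rank is exactly three, that $\ker A\subset(Sh)^\perp$, and that the inclusion is an equality of two-dimensional spaces. In particular $v$ is a nonzero vector of $A((Sh)^\perp)$. Hence the subspace $Y:=A^{-1}(\mathbb Rv)$ has dimension $n-2$ and lies in $(Sh)^\perp$.

The subspace $Y$ does not depend on $h$. For $z\in Y$ the product $\langle Ph,h\rangle\langle Sz,h\rangle$ therefore vanishes on $\Gamma$, and so $Sz=0$. This contradicts $\operatorname{rank}S\ge3$.

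*Step 2: one of $\alpha$, $v$, $W$ is zero.* By Step 1 and (4.5), $\alpha_h\langle Wk,h\rangle v\in\mathbb RAh$ for $h\in\Gamma$ and $k\perp Sh$. So at each $h\in\Gamma$, one of $\alpha_h$, $v\wedge Ah$ and $Wh\wedge Sh$ vanishes. If $\alpha$ and $v$ are nonzero, the first two are nonzero linear functions of $h$, and hence $Wh\wedge Sh=0$ on $\Gamma$. By Lemma 4, with $S$ in place of $A$, the skew matrix $W$ is a multiple of $S$. Thus $W=0$.

*Step 3: determination of $P$ and $R$.* By Step 1, $P=\kappa S+P_1$ with $\kappa\in\mathbb R$ and $P_1$ skew. Put $R_1:=R-\kappa A$. In view of Step 2, (4.5) becomes

$$3\langle P_1k,h\rangle Ah+s(h)R_1k-\langle Sh,k\rangle R_1h=0 .$$

For $h\in\Gamma$ with $Ah\ne0$ this gives $P_1h\wedge Sh=0$, and $P_1=0$ follows as in Step 2. Then $R_1$ annihilates the regular null vectors, so $R_1=0$. Therefore, throughout $U$,

$$\alpha'=\alpha\alpha^T+\kappa S,\qquad v'=\tfrac12v(\alpha+v)^T+\kappa A, \tag{4.6}$$

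with $\kappa$ a smooth function.

*Step 4: one alternative holds on all of $U$.* Inserting (4.6) in $\partial_k\langle\alpha'h,h\rangle=\partial_h\langle\alpha'k,h\rangle$ gives

$$J(\nabla\kappa-\kappa\alpha)=-\kappa\Delta. \tag{4.7}$$

As $J$ has a smooth left inverse, $\nabla\kappa$ equals $\kappa$ times a smooth field. Thus $\kappa$ vanishes identically or nowhere.

If $\kappa$ vanishes nowhere, (4.6) shows that the closed sets $\{\alpha=0\}$ and $\{v=0\}$ have empty interior. Then $W\equiv0$ by Step 2. If $\kappa\equiv0$, (4.6) shows that each of $\alpha$ and $v$ vanishes identically or nowhere. By Step 2, three cases remain: $\kappa\equiv0$ and $v\equiv0$; $\kappa\equiv0$ and $\alpha\equiv0$; or $W\equiv0$.

*Step 5: integration.* Assume $x_0=0$ and $f(0)=0$, and write $\ell:=1-\langle c,x\rangle$.

In the first case, integrating (4.6) along rays gives $\alpha=c/\ell$ near $0$, with $c:=\alpha(0)$. Then (4.1) says that $(\ell f)''=0$, which is (I).

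In the second case we find likewise $v=2c/\ell$, with $c:=v(0)/2$. If $c=0$, then $f$ is linear near $0$. Otherwise (4.1) gives $f=A_0x+\tau c$, where $\tau(0)=0$, $\tau'(0)=0$, and $\tau$ satisfies (4.2) with $A=A_0$. That equation says $(\ell\tau)''[h,h]=2\langle A_0h,h\rangle$, and (II) follows.

In the third case $f=\nabla\varphi$ with $\varphi(0)=0$, and $\Delta=0$. By (4.4) and (4.7), $v=\alpha$ and $\nabla\kappa=\kappa\alpha$. The matrix $\alpha'$ is symmetric, so $\alpha=-\nabla\log u$ for a positive function $u$ with $u(0)=1$. Then $\kappa u$ is a constant $\gamma$, and (4.6) gives $\nabla^2u=-\gamma\nabla^2\varphi$. With $c:=\alpha(0)$ we get

$$u=\ell-\gamma\varphi,\qquad u\alpha=c+\gamma f .$$

By (4.1),

$$(uf)''[h,h]=s(h)(u\alpha-\gamma f)=\varphi''[h,h]\,c .$$

Hence $uf=A_0x+\varphi c$. This says that the gradient of

$$\varphi-\tfrac12\langle A_0x,x\rangle-\langle c,x\rangle\varphi-\tfrac12\gamma\varphi^2$$

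is zero. So (III) holds, and the proof of Theorem 3 is complete.

## 5. An application: general perturbations and polyhedral operators

For a stable map, the estimate in Robinson's implicit-function theorem holds over polytopes with no assumption on the linearizations. Let $p$ now range over a topological space. Let $f(p,x)$ and its partial derivative $f_2(p,x)$ in $x$ be continuous, and let $f(p_0,\cdot)$ be stable. For a polytope $C\subset N$, let $X(p)$ be the solution set of $0\in f(p,x)+\partial\psi_C(x)$, which is nonempty because $C$ is compact and convex. Put

$$\alpha_0(p):=\max_{x\in X(p_0)}\|f(p,x)-f(p_0,x)\|,\qquad \gamma(p):=\max_{x\in C}\|f_2(p,x)-f_2(p_0,x)\| .$$

A point $x\in X(p)$ solves (1.1) for the map $f(p_0,\cdot)$, with left side $f(p_0,x)-f(p,x)$. Let $\lambda$ be a local U.L. modulus for that problem at $0$. For $p$ near $p_0$, the distance $\delta$ from $x$ to $X(p_0)$ then satisfies $\delta\le\lambda(\alpha_0(p)+\gamma(p)\delta)$. Since $\gamma(p)\to0$, we conclude as in [11] that for each $\varepsilon>0$ and all $p$ near $p_0$,

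$$\emptyset\ne X(p)\subset X(p_0)+(\lambda+\varepsilon)\alpha_0(p)B .$$

Theorem 2 of [11] also allows any polyhedral maximal monotone operator $T$ in place of $\partial\psi_C$. If the upper Lipschitz property is required for all such $T$ with bounded domain, both the planar exception and the change of sign disappear.

**THEOREM 4:** *Let $f:\mathbb R^n\to\mathbb R^n$ be $C^1$. Then $(f+T)^{-1}$ is locally U.L. at every point, for every polyhedral maximal monotone $T$ with bounded domain, if and only if $f$ is affine or composite.*

**PROOF:** Suppose $f$ has the stated property. For a positive semidefinite matrix $M$ and a polytope $C$, the operator $M+\partial\psi_C$ is an admissible $T$. Hence $f+M$ is stable. If every $S_x$ is positive semidefinite, then $f$ is composite by Lemma 1.

Otherwise, fix $x$ for which the open cone $K:=\{h\mid s_x(h)<0\}$ is nonempty. Given $h\in K$, put $m:=A_xh$ and $M:=-mm^T/\langle m,h\rangle$. Then $M$ is positive semidefinite and $(A_x+M)h=0$. By (2.3), $f+M$ is constant on $x+\mathbb Rh$, so $f$ is affine on that line. Thus $f$ agrees on the open set $x+K$ with its linearization $\Lambda$ at $x$. At each point of that set the linearization is again $\Lambda$, so $f=\Lambda$ on $x+K+K$. As $K=-K$ is a nonempty open cone, $K+K=\mathbb R^n$. Hence $f$ is affine.

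For affine $f$ the converse is Robinson's theorem. For composite $f$ we use the argument of Luo and Tseng [8], [13]. Put $\Sigma:=(f+T)^{-1}$. Its values are nonempty, since $f+T$ is maximal monotone with bounded domain. On a ball containing $E(\operatorname{dom}T)$, the map $G$ is Lipschitzian and strongly monotone, say with constant $\mu>0$. For $x\in\Sigma(p)$ and $\bar x\in\Sigma(p_0)$, monotonicity gives

$$\mu\|Ex-E\bar x\|^2\le\|p-p_0\|\,\|x-\bar x\|. \tag{5.1}$$

In particular $E\bar x$ has a single value $z_0$ on $\Sigma(p_0)$, and $Ex\to z_0$ uniformly as $p\to p_0$. The multifunction

$$\Pi(q,z):=\{x\mid q\in Wx+T(x),\ Ex=z\}$$

is polyhedral. We have $\Sigma(p_0)=\Pi(p_0-a-E^TG(z_0),z_0)$ and $x\in\Pi(p-a-E^TG(Ex),Ex)$. By Robinson's theorem and (5.1), there is $\lambda$ such that, for $p$ near $p_0$, the distance $\delta:=d[x,\Sigma(p_0)]$ satisfies

$$\delta\le\lambda\big(\|p-p_0\|+\|Ex-z_0\|\big)\le\lambda\|p-p_0\|+\lambda\big(\|p-p_0\|\,\delta/\mu\big)^{1/2}.$$

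Hence $\delta\le(2\lambda+\lambda^2/\mu)\|p-p_0\|$, which completes the proof of Theorem 4.

Condition (2.1) has classical relatives in geometry. For $f=\nabla\varphi$ it implies that every asymptotic tangent line of the graph of $\varphi$ lies in the graph. When $\varphi$ is smooth with nonsingular Hessian, the passage from this fact to (III) is a form of the Maschke–Pick–Berwald characterization of quadrics [9]. Fields of quadratic cones generated by straight lines also arise from quadratic line complexes; see Ferapontov and Moss [3].

Two cases are left without explicit formulas. The planar maps in Theorem 2(iii) are described only by (2.1). Theorem 3 makes no assertion at points of semidefiniteness or of low rank. Some such restriction is necessary, as the strongly monotone maps and the maps (2.2) show. The hypothesis $\operatorname{rank}f'(x_0)\ge3$ follows from the others when $f$ is a gradient or when $S_{x_0}$ has rank at least five, and we do not know whether it can always be dropped.
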